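# Connectivity Across Frequency Determines the Computational Limits of Sparse Principal Component Analysis of Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis has a well-known computational barrier. With $m$ independent observations in $p$ dimensions and eigengap $\delta$, an $s$-sparse principal subspace can be estimated once $m\delta^2$ exceeds $s\log p$, but polynomial-time methods need about $s^2$. A time series has a principal subspace at every frequency. We show that when these subspaces vary continuously, the barrier at a frequency depends on how it is connected to the rest of the spectrum. Suppose that the series has length $n$, that the subspace needs a frequency interval of length $w$ to turn through a right angle, and let $m=nw$. Call a frequency active if it passes the first threshold, and a seed if it passes the second. A frequency-sequential algorithm detects the signal and attains the minimax rate at every frequency joined to a seed by a chain of active frequencies with steps shorter than $w$. Conversely, consider an interval that has no seed and is cut off by inactive stretches longer than $w$. Under the planted clique hypothesis, in the worst case, polynomial-time methods cannot detect its signal and their estimates are asymptotically orthogonal to the truth. The critical width $w$ is sharp, the first threshold is matched up to a constant, and the second up to logarithmic factors.

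## 1 Introduction

Principal component analysis (PCA) in the frequency domain summarizes a multivariate time series through the leading eigenspaces of its spectral density matrices (Brillinger, 2001). When the number of channels is large, sample eigenvectors are inconsistent, and it is customary to assume that few channels are involved (Johnstone and Lu, 2009). In applications such as electroencephalography, the signal is also confined to frequency bands of very unequal strength. This article determines which of those bands can be recovered efficiently.

For $m$ independent observations, the statistical threshold is $m\delta^2\asymp s\log p$ (Vu and Lei, 2013). Convex relaxation succeeds when $m\delta^2\gtrsim s^2\log p$ (Vu et al., 2013). Reductions from planted clique indicate that the extra factor $s$ is unavoidable (Berthet and Rigollet, 2013; Wang et al., 2016; Gao et al., 2017; Brennan and Bresler, 2019). The difficulty lies in initialization, since truncated power methods attain the statistical rate from a good starting value (Yuan and Zhang, 2013; Wang et al., 2014).

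In the frequency domain, Lu et al. (2016) combined convex relaxation with truncated iteration. Namdari et al. (2024) added frequency localization and continuity of the subspaces. They proposed solving the relaxation at the first frequency only, and passing each estimate to the next frequency as a starting value. Their theory assumes an eigengap bounded below at all frequencies. It does not say whether passing estimates along can solve problems that are otherwise intractable, what happens where the gap closes, or whether the selected bands are correct. Hu and Yao (2022) give upper bounds for the related problem of smoothly time-varying sparse eigenvectors.

The contribution of this article is a characterization of the frequencies that can be recovered in polynomial time. The price $s^2$ has to be paid once in each connected group of bands, and $s\log p$ suffices in the rest of the group. Two bands are connected when the subspace cannot turn through a right angle between them. A group in which the price is paid nowhere is hard, even if the rest of the spectrum is easy. The rule resembles the two-threshold edge linking of Canny (1986).

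The closest precedent for the positive half is spatial coupling, in which a seed starts a wave of successful decoding through a designed system (Kudekar et al., 2011). Barbier et al. (2018) establish this effect for the state evolution of message passing in rank-one matrix estimation. Caltagirone and Zdeborová (2014) study when such a wave fails to propagate in compressed sensing. Those analyses concern a particular algorithm and a known prior. To our knowledge, no earlier result identifies where propagation must stop for all polynomial-time algorithms.

Our lower bound does not follow from hardness for independent data, for three reasons.

- The hidden subspace is joined continuously to recoverable ones, and the frequencies in between leak information about it.
- A long interval can carry polynomially more than $s^2$ units of information in total.
- The reduction must produce a stationary series in total variation, with $p\ge n$.

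We use the Gaussianization of Ma and Wu (2015) and the $\chi^2$ random rotations of Brennan and Bresler (2019). To these we add two steps: we plant the clique in the posterior distribution given the leaked information, and we build a long chain of subspaces from a single clique. No secret-leakage strengthening of the hypothesis (Brennan and Bresler, 2020) is needed.

Section 2 defines connected bands, Section 3 gives the estimator, and Section 4 states the results. Section 5 discusses limitations. All proofs are in the Appendix.

**Notation.** We write $A^\dagger$ for the conjugate transpose and $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$. The operator, Frobenius and entrywise $\ell_1$ norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{1,1}$. The largest operator norm of a principal submatrix of order at most $k$ is $\|A\|_{op,k}$. We identify a subspace with its projection matrix or an orthonormal basis. The largest principal angle between two $d$-dimensional subspaces is $\angle(\cdot,\cdot)$. It is a metric, and $\sin\angle(\Pi,\Pi')=\|\Pi-\Pi'\|$. Throughout, $L=\log(np)$.

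## 2 Localized Sparse Principal Components

### 2.1 Principal Subspaces, Sparsity and Continuity

We observe $X(1),\dots,X(n)$ from a real, centered, $p$-dimensional stationary series with spectral density $f$, so that
$$\mathbb E\,X(t+h)X(t)^\dagger=\int_{-1/2}^{1/2}e^{2\pi i\omega h}f(\omega)\,d\omega .$$
By symmetry it suffices to consider $\omega\in[0,1/2]$. Let $\lambda_1(\omega)\ge\dots\ge\lambda_p(\omega)$ be the eigenvalues of $f(\omega)$. The target is the projection $\Pi(\omega)$ onto the leading $d$ eigenvectors.

We take $\Pi(\omega)$ to have at most $s$ nonzero rows, which may change with $\omega$. Continuity is quantified by $\alpha\in(0,1]$ and $w\in(0,1/2]$ through
$$\angle\{\Pi(\omega),\Pi(\omega')\}\le\frac\pi2\left(\frac{|\omega-\omega'|}{w}\right)^{\alpha}.\tag{1}$$
This is a Hölder condition, normalized so that a right angle requires a distance of at least $w$. The effective local sample size is $m=nw$.

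### 2.2 Frequency Localization and Connected Bands

Localization is described by a measurable *profile* $\delta:[0,1/2]\to[0,1]$, which bounds the eigengap from below and may vanish. Define
$$\delta_{\rm stat}=\sqrt{sL/m},\qquad\delta_{\rm comp}=s\sqrt{L/m}.$$
Fix a margin $\epsilon\in(0,1/2]$, which can be arbitrarily small. Let $\mathcal N(\omega)=[\omega-\epsilon w,\omega+\epsilon w]\cap[0,1/2]$, and let $\delta_-(\omega)$ and $\delta_+(\omega)$ be the infimum and supremum of $\delta$ on $\mathcal N(\omega)$. Below, $C_0$ is the constant of Theorem 1 and $c_*=\epsilon/(100\sqrt d)$.

**Definition 1 (Reachable frequency).** A frequency $\omega$ is *active* if $\delta_-(\omega)\ge C_0\delta_{\rm stat}$, and a *seed* if $\delta_-(\omega)\ge C_0\delta_{\rm comp}$. It is *reachable* if there are active frequencies $\omega_0,\dots,\omega_r=\omega$ such that $\omega_0$ is a seed and $|\omega_j-\omega_{j-1}|\le(1-\epsilon)w$ for all $j$.

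**Definition 2 (Enclosed interval).** An interval $[a,b]\subset[0,1/2]$ is *enclosed* if $\delta\le\delta_{\rm comp}/L^2$ on $[a,b]$, and $\delta\le c_*\delta_{\rm stat}$ at every other frequency within distance $(1+\epsilon)w$ of $[a,b]$.

Definition 2 places no restriction on the profile farther away.

## 3 Estimation Procedure

The constants $c_0,C_1,C_2$, the truncation level $\hat s\asymp s$ and the iteration count $T\asymp\log n$ are specified in Appendix A.1.1. None depends on the profile.

Let $h_0$ be the power of two in $(c_0w/2,c_0w]$. A *cell* is a dyadic subinterval of $[0,1/2]$ with length between $1/n$ and $h_0$. Cells of length $h_0$ are *coarse*. For a cell $J$ of length $h$, the averaged periodogram is
$$\hat f_J=\frac1{nh}\int_J\Big\{\sum_{t=1}^nX(t)e^{-2\pi i\omega t}\Big\}\Big\{\sum_{t=1}^nX(t)e^{-2\pi i\omega t}\Big\}^\dagger d\omega .$$
It is an explicit linear combination of sample autocovariances.

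### 3.1 Solution Within a Cell

For a $p\times d$ matrix, $\operatorname{Trunc}$ keeps the $\hat s$ rows of largest norm and sets the others to zero. The map $\operatorname{Orth}$ orthonormalizes the columns, completing them on the retained rows if the rank is deficient.

*Cold start.* Following Vu et al. (2013), maximize $\langle\hat f_J,H\rangle$ to accuracy $1/n$ subject to
$$0\preceq H\preceq I,\qquad\operatorname{tr}H=d,\qquad\|H\|_{1,1}\le s\sqrt d.$$
Apply $\operatorname{Trunc}$ and $\operatorname{Orth}$ to the leading $d$ eigenvectors of the solution.

*Update.* Given a list of starting values, run $T$ steps of
$$U\leftarrow\operatorname{Orth}\big[\operatorname{Trunc}\{(\hat f_J-\sigma I)U\}\big]\tag{2}$$
from each of them, for each multiple $\sigma$ of $1/n$ in $[0,\Lambda]$. Here $\Lambda$ is a bound on $\|f\|$. Set $\hat U_J$ to the output with the largest $\operatorname{tr}(U^\dagger\hat f_JU)$.

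The shift makes the contraction rate independent of the size of the gap. The comparison makes it unnecessary to know which starting values are reliable. Selection by explained variance is also used by Kumar et al. (2026).

### 3.2 The Continuation Algorithm

> **Algorithm 1.**
>
> 1. Update each coarse cell from its cold start.
> 2. Visit the coarse cells from left to right, and then from right to left. Update each from the current estimates of all coarse cells within distance $w$, including itself.
> 3. In order of decreasing length, update each finer cell from the estimate of its parent.
> 4. Given $\omega$, let $J_0\supset J_1\supset\cdots$ be the cells containing it, with lengths $h_j$. Let $\hat\Pi(\omega)$ be the projection onto $\hat U_{J_j}$ for the largest $j$ such that $\angle(\hat U_{J_j},\hat U_{J_i})\le2C_1(h_i/w)^\alpha$ for all $i\le j$.
> 5. Let $\hat\Omega$ be the union of the coarse cells for which
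> $$Q_J:=d^{-1}\operatorname{tr}(\hat U_J^\dagger\hat f_J\hat U_J)-p^{-1}\operatorname{tr}\hat f_J>C_2\delta_{\rm stat}.$$

The running time is polynomial in $n$ and $p$. Step 2 builds on the sequential scheme of Namdari et al. (2024). Step 4 is the method of Lepski (1990), applied with known bias and unknown variance.

## 4 Theoretical Analysis

### 4.1 Model Assumptions

Fix $d$, $\alpha$, $\epsilon$, $\kappa\ge2$ and $\Lambda\ge4$. Constants depend on these five quantities only, while $p$, $s$, $w$ and $\delta$ may vary with $n$. Let $\mathcal M(\delta)$ be the class of series, together with paths $\Pi$, that satisfy the following assumptions.

**Assumption 1.** $X(t)=\sum_{k\in\mathbb Z}\Psi_k\varepsilon(t-k)$, where all coordinates of all the $\varepsilon(t)$ are independent with mean zero, variance one and sub-Gaussian norm at most $\Lambda$. Also $\|f(\omega)\|\le\Lambda$ for all $\omega$.

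**Assumption 2.** The rank-$d$ projections $\Pi(\omega)$ have at most $s$ nonzero rows and satisfy (1).

**Assumption 3.** Wherever $\delta(\omega)>0$, the range of $\Pi(\omega)$ is the principal subspace of $f(\omega)$, and
$$\lambda_d(\omega)-\lambda_{d+1}(\omega)\ge\max\big[\delta(\omega),\ \{\lambda_1(\omega)-\lambda_p(\omega)\}/\kappa\big].$$

No mixing rate is imposed, and the eigenvalues need not be continuous. Assumption 3 covers bounded spectra with a fixed eigengap, as well as weak spikes of comparable size in spatially white noise.

The computational lower bound uses the standard conjecture below. Running time counts arithmetic operations and draws from explicit continuous distributions. Algorithms may use polynomially many precomputed numbers that depend on the input size but not on the data.

**Planted clique hypothesis.** Let $\mathbb P_0$ be the law of the random graph $G(N,1/2)$. Let $\mathbb P_1$ be its law after a clique is planted on a uniformly chosen set of $k_N$ vertices. If $k_N=o(\sqrt N)$, every randomized polynomial-time test satisfies $\limsup_N\{\mathbb P_1(\text{reject})-\mathbb P_0(\text{reject})\}\le0$.

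### 4.2 Main Results

**Theorem 1.** *There are constants $C_0$ and $C$ with the following property. Suppose that $p\ge12\kappa d$ and $C_0\delta_{\rm stat}\le1$. For every profile $\delta$ and every member of $\mathcal M(\delta)$, the following statements hold together with probability at least $1-1/n$.*

*(I) At every reachable $\omega$,*
$$\angle\{\hat\Pi(\omega),\Pi(\omega)\}\le C\left\{\frac{sL}{m\,\delta_-(\omega)^2}\right\}^{\alpha/(2\alpha+1)}.$$

*(II) The set $\hat\Omega$ contains every reachable frequency. It contains no $\omega$ such that $f$ is a scalar matrix throughout $\mathcal N(\omega)$.*

*(III) Suppose that each $\hat U_J$ instead maximizes $\operatorname{tr}(U^\dagger\hat f_JU)$ over all orthonormal $U$ with at most $\hat s$ nonzero rows. Then (I) and (II) hold with "active" in place of "reachable".*

The bound in (I) does not depend on the length of the chain. The target subspace may be orthogonal to the one at the seed and may share no channel with it. The next theorem shows that the exhaustive search in (III) has no efficient substitute.

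**Theorem 2.** *Assume the planted clique hypothesis. Let*
$$n\le p\le n^{1/\epsilon},\qquad n^\epsilon\le s\le n^{1/2-\epsilon}w^{3/2}.\tag{3}$$
*For each $n$, let $\delta$ be any profile, let $[a,b]$ be enclosed, and let $\omega\in[a,b]$.*

*(I) Every randomized polynomial-time estimator $\tilde\Pi$ with values in the rank-$d$ projections satisfies*
$$\inf_{\mathcal M(\delta)}\mathbb P\big\{\|\tilde\Pi\,\Pi(\omega)\|\ge L/\sqrt s\big\}\to0 .$$

*(II) Consider a randomized polynomial-time test that rejects with probability at most $n^{-1/2}$ whenever Assumption 1 holds and $f=I$ on $[a,b]$. Then $\inf_{\mathcal M(\delta)}\mathbb P(\text{reject})\to0$.*

*Both statements hold even if the profile is known and the series is Gaussian, with $f-I$ positive semidefinite of rank at most $d$.*

Part (I) says that all $d$ directions are missed. Part (II) rules out the localization guarantee of Theorem 1(II). The next result shows that the rate in Theorem 1 is optimal among all estimators.

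**Theorem 3.** *Let $p\ge n$ and $2d\le s\le\sqrt p$. There is a constant $c>0$ such that, for large $n$, every profile, every $\omega$ and every estimator $\tilde\Pi$,*
$$\sup_{\mathcal M(\delta)}\mathbb P\left[\angle\{\tilde\Pi,\Pi(\omega)\}\ge c\left\{1\wedge\frac{sL}{m\,\delta_+(\omega)^2}\right\}^{\alpha/(2\alpha+1)}\right]\ge\frac12 .$$

For a banded spectrum the three theorems give the whole phase diagram, apart from its boundaries. Fix $w$, and let $s=\lfloor n^{\varsigma}\rfloor$ with $0<\varsigma<1/2$ and $n\le p\le n^{O(1)}$. Fix disjoint intervals $B_1,\dots,B_r$ of positive length. Let $n\delta^2=s^{\beta_j}$ on $B_j$, with fixed $\beta_j\le1/\varsigma$, and let $\delta=0$ elsewhere. Form a graph on the bands with $\beta_j>1$ by joining two of them when their distance is less than $w$.

**Corollary 1.** *Suppose that no $\beta_j$ equals $2$ and no two bands are at distance exactly $w$. Let $\omega$ be interior to $B_j$.*

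*(I) If $\beta_j\le1$, no estimator of $\Pi(\omega)$ is uniformly consistent. If $\beta_j>1$, the minimax rate is $(s^{1-\beta_j}\log n)^{\alpha/(2\alpha+1)}$.*

*(II) If $\beta_j>1$ and the component of $B_j$ contains a band with exponent above $2$, this rate is attained in polynomial time.*

*(III) If $\beta_j>1$ and the component contains no such band, then under the planted clique hypothesis every polynomial-time estimator is asymptotically orthogonal to $\Pi(\omega)$ in the worst case.*

For example, take a row of bands of width $w$, separated by gaps of $0.99w$. Give the first band an exponent above $2$ and the others exponent $3/2$. Every band can then be estimated efficiently at its minimax rate. If one gap is widened to $1.01w$, no minimax rate changes, but every band beyond that gap becomes hard.

## 5 Discussion

This article has shown that the statistical difficulty of sparse PCA at a frequency is local, while its computational difficulty depends on the whole spectrum. Sharing starting values across frequency can lower the required value of $m\delta^2$ from about $s^2$ to $s\log p$. It follows that weak bands of no scientific interest should not be filtered out before the analysis, since they may connect a band of interest to a seed.

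The results have several limitations. Theorem 2 is conditional on the planted clique hypothesis. It leaves a factor of order $L^2$ in the seed threshold for $\delta$. For fixed $w$, condition (3) is the usual regime $s\ll\sqrt n$. It also allows $w$ to decrease polynomially, but it does not cover every such regime. The algorithm adapts to the profile but uses the remaining parameters of the class, and its constants were not chosen for practical use. Finally, we have not treated smoothness above $\alpha=1$, where derivatives could be extrapolated across a gap and the critical width may differ.

## Appendix A: Proofs

Section A.1 proves the main results. It uses the lemmas of Section A.2 and the standard facts of Section A.3.

We say that a Hermitian matrix $A$ *separates $\Pi$ by $g>0$* if it commutes with $\Pi$, satisfies $0\preceq A\preceq3\kappa gI$, and, for some $\lambda$, is at least $\lambda$ on the range of $\Pi$ and at most $\lambda-g$ on its orthogonal complement. The average of $f$ over $J$ is $\bar f_J$.

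### A.1 Proof of the Main Results

#### A.1.1 Proof of Theorem 1

Put
$$\theta_0=\tfrac\pi4\{1+(1-\epsilon)^\alpha\},\qquad\tau_0=\tan\theta_0\ge1,\qquad\gamma=1/(3\kappa),$$
$$\hat s=\lceil s(1+36d\tau_0^2/\gamma^2)\rceil,\qquad T=\lceil2\gamma^{-1}\log(n\tau_0)\rceil.$$
The remaining constants are chosen in the order $C_1,c_0,C_2,C_0$, with $c_0\le\epsilon$ small and $C_0\ge(2/c_0)^{\alpha+1/2}$ large. We work on the event of Lemma 1. The rest of the argument is deterministic, so starting values may depend on the data.

*Step 1: one update.* Call a cell of length $h$ *good* if
$$\inf_J\delta\ge\delta_{\rm stat}(w/h)^{\alpha+1/2}=\sqrt{sL/(nh)}\,(w/h)^\alpha .$$
The coarse cell of an active frequency is good.

Let $J$ be good and $\omega\in J$, and take $g,\sigma,A_0,E_0$ from Lemma 2. Then $2g\ge\inf_J\delta\ge1/n$ and $sL\le nh$. Round $\sigma$ down to a multiple $\sigma'$ of $1/n$, and set $A=A_0+(\sigma-\sigma')I$. Since $1/n\le\kappa g$, this matrix separates $\Pi(\omega)$ by $g$. By Lemmas 1 and 2,
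$$\hat f_J-\sigma'I=A+E,\qquad\|E\|_{op,3\hat s}\le\eta g,\qquad\eta=C(h/w)^\alpha,\tag{4}$$
where $C$ does not depend on $c_0$.

For small $c_0$, Lemma 3 applies. From a starting value within angle $\theta_0$ of $\Pi(\omega)$, the run with shift $\sigma'$ ends within angle $1/n+12\tau_0\eta/\gamma$. Lemma 4 transfers this bound, up to a constant, to the selected output. Using $1/n\le(h/w)^\alpha$ and (1), we obtain a constant $C_1$ with the following property. If $J$ is good and some starting value is within $\theta_0$ of $\Pi(\omega)$ for some $\omega\in J$, then
$$\sup_{\omega'\in J}\angle\{\hat U_J,\Pi(\omega')\}\le C_1(h/w)^\alpha.\tag{5}$$

Call a good cell *solved* if (5) holds. Decrease $c_0$ so that $C_1c_0^\alpha\le\frac\pi4\{1-(1-\epsilon)^\alpha\}$. A solved coarse cell then stays solved, because its own estimate is on its list.

*Step 2: seeds.* Let $J$ be the coarse cell of a seed $\omega$, and let $H$ be the computed solution of the convex program. The matrix $\Pi=\Pi(\omega)$ is feasible, since $\|\Pi\|_{1,1}\le s\|\Pi\|_F=s\sqrt d$. By (12), Lemma 2 and the case $k=2$ of Lemma 1,
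$$\frac g2\|H-\Pi\|_F^2\le\langle A_0,\Pi-H\rangle\le Cs\sqrt{\frac L{nh_0}}+2d\|E_0\|+\frac1n .$$
Here $\|E_0\|\le Cc_0^\alpha g$ and $2g\ge C_0\delta_{\rm comp}$. Taking $c_0$ small and then $C_0$ large gives $\|H-\Pi\|_F\le1/6$.

Let $U$ contain the leading eigenvectors of $H$. Since $UU^\dagger$ is a nearest rank-$d$ projection to $H$, we have $\|UU^\dagger-\Pi\|_F\le1/3$, and so $\|(I-\Pi)U\|_F\le1/4$. The rows of $U$ outside the support of $\Pi$ therefore have Frobenius norm at most $1/4$, and truncation changes $U$ by at most that amount. Thus $Y=\operatorname{Trunc}(U)$ satisfies $\|(I-\Pi)Y\|\le1/2\le\sigma_{\min}(\Pi Y)$. The cold start is within $\pi/4\le\theta_0$ of $\Pi$, and $J$ is solved.

*Step 3: propagation.* A chain in Definition 1 can be taken monotone. If $\omega>\omega_0$, keep its successive record maxima below $\omega$ and then append $\omega$. The other case is symmetric.

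If the coarse cell of $\omega_{j-1}$ is solved, its estimate is within
$$\tfrac\pi2(1-\epsilon)^\alpha+C_1c_0^\alpha\le\theta_0$$
of $\Pi(\omega_j)$. The sweep in the direction of the chain therefore solves each of its coarse cells in turn.

*Step 4: Part (I).* For reachable $\omega$, set $h^*=w\{\delta_{\rm stat}/\delta_-(\omega)\}^{2/(2\alpha+1)}$. The choice of $C_0$ gives $h^*\le h_0$, and $\delta\le1$ gives $h^*\ge w/m=1/n$. Let $j^*$ be the last index with $h_{j^*}\ge h^*$.

The cells $J_0,\dots,J_{j^*}$ are good, and by induction they are solved. Hence $j^*$ passes the test in step 4 of the algorithm, and the selected index is at least $j^*$. Comparing the selected estimate with $\hat U_{J_{j^*}}$ gives
$$\angle\{\hat\Pi(\omega),\Pi(\omega)\}\le3C_1(h_{j^*}/w)^\alpha\le6C_1(h^*/w)^\alpha .$$

*Step 5: Parts (II) and (III).* Suppose that $f$ is scalar on a coarse cell $J$. Then $Q_J\le2\|\hat f_J-\bar f_J\|_{op,3\hat s}\le C_2\delta_{\rm stat}$, which defines $C_2$.

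Suppose instead that $J$ is the coarse cell of a reachable $\omega$, and let $\theta=\angle\{\hat U_J,\Pi(\omega)\}$. In (4),
$$d^{-1}\operatorname{tr}(\hat U_J^\dagger A\hat U_J)\ge\lambda-3\kappa g\theta^2,\qquad p^{-1}\operatorname{tr}A\le\lambda-g+3\kappa gd/p .$$
For small $c_0$ it follows that $Q_J\ge g(3/4-3\kappa\theta^2-2\eta)\ge g/2\ge C_0\delta_{\rm stat}/4$. Taking $C_0>4C_2$ proves (II).

For exhaustive search, Lemma 4 with $U'$ a basis of $\Pi(\omega)$ shows that every good cell is solved. The same arguments then give (III). ∎

#### A.1.2 Proof of Theorem 2

We construct a prior concentrated on $\mathcal M(\delta)$ and simulate it from a graph with a planted clique. "With high probability" means with probability $1-o(1)$.

By (3), $L\asymp\log n$, $s/w\le n^{-\epsilon}\sqrt m$ and $m\ge n^{2\epsilon}$. Put $w'=(1+\epsilon)w$, and set $\delta=0$ outside $[0,1/2]$. For large $n$, we have $\delta\le\delta_{\rm comp}/L^2$ on all of $[a-w',b+w']$. Define
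$$N=4\lceil44m\rceil,\qquad\nu=m^{-1/2}L^{-1/4}.$$

*Step 1: the prior.* Divide $[a-w',b+w']$ into $K=\lfloor2+(b-a)/w'\rfloor$ equal intervals $I_1,\dots,I_K$, called links. Their length lies in $[w',3w'/2]$, and $2\le K\le2/w$.

On $I_\ell$, let $\phi_\ell$ rise linearly from $0$ to $\pi/2$ over a subinterval of length $w'$ and be constant elsewhere. Place this subinterval at the left end of the link if $\ell<K$, and at the right end if $\ell=K$.

The series consists of $d$ independent copies of the following construction, on disjoint groups of $\lfloor p/d\rfloor$ channels. A group has two *anchor* channels, with coordinate vectors $v_0$ and $v_K$. It also has $K-1$ blocks of $q=\lfloor(\lfloor p/d\rfloor-2)/K\rfloor$ channels each. All other channels are white noise. Let
$$s_0=\frac s{4d},\qquad\rho=\frac{s_0}q\le\frac s{wp}\le\frac{n^{-\epsilon}\sqrt m}p .$$
Give each block channel an independent label $\xi_i\sim\text{Bernoulli}(\rho)$. For $1\le j<K$, let $v_j$ have entries $\xi_i/\sqrt{s_0}$ on block $j$ and zeros elsewhere. Set
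$$u(\omega)=v_{\ell-1}\cos\phi_\ell(\omega)+v_\ell\sin\phi_\ell(\omega),\qquad\omega\in I_\ell,$$
with $u=v_0$ to the left of the links and $u=v_K$ to their right. Given $\xi$, the group is Gaussian with spectral density $I+2\delta uu^\dagger$ on $[0,1/2]$, extended evenly. On $[a,b]$ the vector $u$ has no anchor component.

With high probability, all $\|v_j\|$ are $1+o(1)$ uniformly. The derivative of the direction of $u$ with respect to $\phi_\ell$ then has norm at most $\max_j\|v_j\|/\min_j\|v_j\|\le1+\epsilon$. The span $\Pi$ of the $d$ vectors $u$ therefore moves at speed at most $\pi/(2w)$. Since angles never exceed $\pi/2$, this implies (1).

On the same event, $\Pi(\omega)$ has at most $s$ nonzero rows, and the $d$ leading eigenvalues are $1+2\delta\{1+o(1)\}$. The series is Gaussian white noise filtered by $f^{1/2}$. It therefore belongs to $\mathcal M(\delta)$.

*Step 2: separating the leaked information.* Independently for each $\ell$, let $Y_\ell=(Y_\ell^-,Y_\ell^+)\in\mathbb R^{2n}$ be a record of a bivariate Gaussian series whose spectral density is the even extension of
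$$2\delta\,\mathbb 1_{I_\ell}\,(\cos\phi_\ell,\sin\phi_\ell)^\dagger(\cos\phi_\ell,\sin\phi_\ell).$$
The letter $Z$ denotes independent standard Gaussian vectors. The record of channel $i$ in block $j$ is exactly
$$X_i=s_0^{-1/2}\xi_i(Y_j^++Y_{j+1}^-)+Z_i .$$
The anchor records are $W_1=Y_1^-+Z$ and $W_K=Y_K^++Z'$, plus independent series that carry the frequencies outside the links. Those series do not involve $\xi$ and can be drawn directly.

Put $W=(W_1,W_K)$ and $R_\ell=Y_\ell-\mathbb E(Y_\ell\mid W)$. The $R_\ell$ are independent of one another and of $W$, and $\operatorname{Cov}R_\ell\preceq\operatorname{Cov}Y_\ell$. Let
$$\mu_j=\sqrt{2/s_0}\;\mathbb E(Y_j^++Y_{j+1}^-\mid W),$$
which vanishes unless $j\in\{1,K-1\}$. Splitting the noise gives $X_i=(H_i+G_i)/\sqrt2$, where
$$H_i=\xi_i\mu_j+Z_i',\qquad G_i=\xi_i\sqrt{2/s_0}\,(R_j^++R_{j+1}^-)+Z_i''.\tag{6}$$
The $R_\ell$ and $Z_i''$ are independent of $(W,H,\xi)$. Given $(W,H)$, the labels are independent Bernoulli variables with means
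$$r_i=\frac{\rho\,\mathcal L_i}{1-\rho+\rho\,\mathcal L_i},\qquad\mathcal L_i=\exp\{\langle\mu_j,H_i\rangle-\|\mu_j\|^2/2\}.$$

*Step 3: the posterior is diffuse.* The cross-covariance $\Gamma$ of $Y_1^+$ and $W_1$ is Toeplitz with symbol $\delta\mathbb 1_{I_1}\sin2\phi_1$, extended evenly. This symbol vanishes outside $(a-w',a)$ and its reflection, and is at most $c_*\delta_{\rm stat}$. By Fact 1,
$$\|\Gamma\|\le1,\qquad\|\Gamma\|_F^2\le2nw'c_*^2\delta_{\rm stat}^2\le3c_*^2sL .$$
Since $\operatorname{Cov}W_1\succeq I$, the covariance of $\mathbb E(Y_1^+\mid W)$ is at most $\Gamma\Gamma^\dagger$. By Gaussian concentration, this vector has norm at most $2c_*\sqrt{sL}$ with high probability. The same holds for $\mathbb E(Y_K^-\mid W)$. Hence, with high probability,
$$\max_j\|\mu_j\|\le4\sqrt8\,c_*\sqrt{dL}\le0.12\,\epsilon\sqrt L.\tag{7}$$

With high probability we also have $|\langle\mu_j,Z_i'\rangle|\le2\|\mu_j\|\sqrt L$ for all $i$. Then $\mathcal L_i\le e^{\epsilon L/4}\le p^{\epsilon/2}$. Using $p\ge n\ge m$, we get
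$$\max_ir_i\le2\rho p^{\epsilon/2}\le2n^{-\epsilon/2}m^{-1/2}\le\nu.\tag{8}$$

*Step 4: a link has essentially $N$ dimensions.* This is an elementary form of the dimension bound of Landau and Pollak (1962). The matrix $\operatorname{Cov}Y_\ell$ is the integral of $2\delta zz^\dagger$ over $I_\ell$ and its reflection, where
$$z(\omega)=(\cos\phi_\ell,\sin\phi_\ell)^\dagger\otimes(e^{2\pi i\omega t})_{t\le n}.$$
If $\bar\omega$ is the center of the link, then $2\pi|\omega-\bar\omega|t\le8m$ on the link. Expand $e^{2\pi i(\omega-\bar\omega)t}$ to $r=N/4$ Taylor terms. The error is at most $(8em/r)^r\le2^{-r}$. Counting both components and both signs of frequency, every $z(\omega)$ is within $\sqrt n\,2^{-r}$ of one subspace of dimension at most $N$.

The eigenvalues of $\operatorname{Cov}Y_\ell$ after the $N$th therefore sum to at most $2n4^{-r}$, and so do those of $\operatorname{Cov}R_\ell$. We can thus write $R_\ell=F_\ell g_\ell+R_\ell'$ with independent $g_\ell\sim\mathrm N(0,I_N)$, where
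$$\|F_\ell\|^2\le2\delta_{\rm comp}/L^2,\qquad\mathbb E\|R_\ell'\|^2\le2n4^{-r}.\tag{9}$$
The first bound uses Fact 1. Deleting all the $R_\ell'$ from (6) shifts $G$ by an array of expected squared norm $O(Kn4^{-r})=o(1)$. By Fact 2, this changes the joint law of $(\xi,W,H,G)$ by $o(1)$ in total variation.

*Step 5: simulation from a graph.* Take a graph on three sets $V_0,V_1,V_2$ of $N$ vertices each. Under the planted law, each vertex joins the clique independently with probability $\nu$. Let $k\in[N\nu/2,2N\nu]$ be an integer guess for the number of clique vertices in $V_1$. With high probability one such guess is correct, and we analyze that one.

The $d$ groups use disjoint vertices of $V_0$ and independent auxiliary randomness. If an operation below cannot be carried out, we take $G$ to be pure noise.

(a) *Plant in the posterior.* Draw $(W,H)$ from its marginal law, using temporary labels that are then discarded. Compute the $r_i$, and select each channel independently with probability $\min(1,r_i/\nu)$. Assign the selected channels to distinct vertices of $V_0$. For the analysis, define $\xi_i=1$ if channel $i$ is selected and its vertex is in the clique, and $\xi_i=0$ otherwise.

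The expected number selected is at most $dKs_0/\nu\le n^{-\epsilon}mL^{1/4}=o(N)$, so $V_0$ suffices with high probability. With an unlimited supply of vertices, the labels would be conditionally independent with means $\min(r_i,\nu)$. By (8), $(\xi,W,H)$ has the law of Step 2 up to $o(1)$. This step is analogous to writing a source of high min-entropy as a mixture of flat sources (Chor and Goldreich, 1988).

(b) *Gaussianize.* Let $\vartheta=1/(8\sqrt L)$. Let $\varphi$ be the standard normal density, and let $\varphi_1$ be the density of $\mathrm N(\vartheta,1)$ conditioned to be at most $4\sqrt L$. The excluded event has probability at most $n^{-4}$, so $\varphi_1\le e^{1/2}\varphi/(1-n^{-4})\le2\varphi$.

For each pair in $V_0\times V_1$, draw from $\varphi_1$ if it is an edge and from $2\varphi-\varphi_1$ otherwise. A pair not inside the clique yields exactly $\mathrm N(0,1)$. Up to total variation $N^2n^{-4}$, each selected channel receives a vector $x_i=\vartheta\xi_iy+Z$, where $y$ indicates the clique in $V_1$.

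With fresh noise $Z'$, form $(x_i\pm Z')/\sqrt2$. Given the clique, these are two independent copies of $\vartheta\xi_iy/\sqrt2+Z$. For a channel in block $j$, allot one copy to link $j$ and the other to link $j+1$.

(c) *Rotate each link separately.* For each link, draw an independent Haar orthogonal matrix $O_\ell$ and an independent $\chi_\ell$ with $\chi_\ell^2\sim\chi^2_N$. Put
$$\psi=\vartheta\sqrt\nu/4,\qquad t_\ell=\sqrt2\,\psi\chi_\ell/(\vartheta\sqrt k).$$
With high probability all $\chi_\ell\le2\sqrt N$, and then all $t_\ell\le1$. Replace each copy $x$ allotted to link $\ell$ by $t_\ell O_\ell x+(1-t_\ell^2)^{1/2}Z$. The result is
$$\psi\xi_ig_\ell+Z,\qquad g_\ell=\chi_\ell O_\ell y/\sqrt k .$$
Given the clique, the $g_\ell$ are independent $\mathrm N(0,I_N)$ vectors, although all come from the same $y$. The noise vectors are independent and standard Gaussian conditionally on all the $O_\ell$ and $\chi_\ell$.

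(d) *Shape the spectrum.* Let $F_\ell^-$ and $F_\ell^+$ be the two halves of $F_\ell$, and put $D_j=\psi^{-1}\sqrt{2/s_0}\,[F_j^+,\ F_{j+1}^-]$. By (9),
$$\|D_j\|^2\le\frac{8\delta_{\rm comp}}{s_0\psi^2L^2}=O(L^{-1/4}),$$
which is below one for large $n$. For a selected channel in block $j$, stack its two vectors, multiply by $D_j$, and add independent $\mathrm N(0,I-D_jD_j^\dagger)$ noise. This produces
$$G_i=\xi_i\sqrt{2/s_0}\,(F_j^+g_j+F_{j+1}^-g_{j+1})+Z_i''.$$
For an unselected channel, let $G_i$ be pure noise. Output $X_i=(H_i+G_i)/\sqrt2$, together with the anchors and the white channels.

By Steps 2–4, the simulated pair $(\xi,X)$ is within $o(1)$ in total variation of the law in Step 1. The simulation takes polynomial time and reads only edges between $V_0$ and $V_1$.

*Step 6: Part (I).* Suppose that the infimum is at least $c>0$ along a subsequence. Apply the estimator to the simulated series, and put $z_i=\tilde\Pi_{ii}^{1/2}$, so that $\sum_iz_i^2=d$.

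With probability at least $c-o(1)$, one of the $d$ unit vectors $\bar u=u(\omega)/\|u(\omega)\|$ satisfies $\|\tilde\Pi\bar u\|\ge L/\sqrt{ds}$. Because $\omega\in[a,b]$, this vector is supported on $\{i:\xi_i=1\}$. Its entries are at most $2/\sqrt{s_0}$. Since $\|\tilde\Pi\bar u\|\le\sum_i|\bar u_i|z_i$, we get
$$\sum_i\xi_iz_i\ge L/(4d).\tag{10}$$

Give each vertex $v\in V_2$ the score $\sum_iz_ie_{iv}$, summed over selected channels. Here $e_{iv}=1$ if $v$ is adjacent to the vertex of channel $i$, and $e_{iv}=-1$ otherwise. These edges have not been read. Given the clique and the simulation, the score has mean $\sum_i\xi_iz_i$ if $v$ is in the clique and mean zero otherwise.

By Hoeffding's inequality, all scores are within $L/(9d)$ of their means, except with probability $2N\exp\{-L^2/(162d^3)\}=o(1)$. Under (10), the vertices with scores above $L/(8d)$ are then exactly the clique vertices of $V_2$. With high probability there are at least $N\nu/2$ of them.

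Run this procedure for every guess $k$, and reject if some run returns a clique of size at least $3\log_2(3N)$. Under $G(3N,1/2)$, such a clique exists with probability $o(1)$. Under the planted law, we reject with probability at least $c-o(1)$.

The planted set has size at most $6N\nu=o(\sqrt N)$ with high probability, and it is uniform given its size. So some fixed size of this order also gives rejection probability at least $c-o(1)$. Since $n$ and $p$ are polynomial in $N$, this contradicts the hypothesis.

*Step 7: Part (II).* Let $P_0$ be the law in Step 1 with $\xi=0$. It satisfies Assumption 1 and has $f=I$ on $[a,b]$. Draw $(W,H)$ once, complete the simulation for every guess, and reject if the given test rejects at least once.

Suppose that the graph is $G(3N,1/2)$. In each run, $G$ is then exactly pure noise, independent of $(W,H)$. Given $W$ satisfying (7), the $\chi^2$ divergence of $H$ from pure noise is
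$$\prod_j\big\{1+\rho^2(e^{\|\mu_j\|^2}-1)\big\}^q-1\le\exp(2ds_0\rho\,p^{\epsilon})-1=O(n^{-\epsilon}).$$
The product is over the blocks of all groups, and we used $s_0\rho\le n^{-2\epsilon}m/p$.

We may therefore replace $H$ by pure noise in all runs at a total cost of $o(1)$. Each run then has law $P_0$. There are at most $2N\nu=o(\sqrt n)$ runs, so we reject with probability $o(1)$.

Under the planted law, the run with the correct guess rejects with probability at least $\inf_{\mathcal M(\delta)}\mathbb P(\text{reject})-o(1)$. As in Step 6, the hypothesis forces this infimum to tend to zero. ∎

**Remark.** Namdari et al. (2024) assume a support common to all frequencies. For fixed $w$, Theorem 2 remains true if all supports must lie in one set of $s$ channels. In that case $K$ is bounded. Taking $s_0=s/(2dK)$ and $c_*=\epsilon\sqrt w/(100\sqrt d)$ preserves (7) and changes only constants elsewhere.

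#### A.1.3 Proof of Theorem 3

Let $s'=s-d$. Among the $s'$-subsets of $\{d+1,\dots,p\}$, the fraction that meet a given one in more than $s'/2$ points is at most $2^{s'}\{s'/(p-d)\}^{s'/2}$. Greedy selection therefore gives $M$ normalized indicator vectors $v$ with pairwise inner products at most $1/2$ and $\log M\ge csL$.

For $h\le\epsilon w$, let $\phi(\omega')=\frac\pi2(h/w)^\alpha(1-|\omega'-\omega|/h)_+$. Let $\Pi_v$ project onto the span of $e_1,\dots,e_{d-1}$ and $e_d\cos\phi+v\sin\phi$, where the $e_i$ are coordinate vectors. Since $\min(1,x)\le x^\alpha$, condition (1) holds. The Gaussian series with spectral density $I+\delta\Pi_v$ thus belongs to $\mathcal M(\delta)$.

The angle between two of these subspaces at $\omega$ has cosine at most $1-\frac12\sin^2\phi(\omega)$. The angle is therefore at least $\sin\phi(\omega)\ge(h/w)^\alpha$. By Facts 1 and 2, the Kullback–Leibler divergence between two of the laws is at most $Cm\delta_+(\omega)^2(h/w)^{2\alpha+1}$.

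Take $h=c'w\{1\wedge\delta_{\rm stat}/\delta_+(\omega)\}^{2/(2\alpha+1)}$ with $c'$ small. The divergences are then at most $(\log M)/4$, and Fano's inequality completes the proof. ∎

#### A.1.4 Proof of Corollary 1

Choose $\epsilon$ small enough that (3) holds and $\mathcal N(\omega)\subset B_j$. Part (I) follows from Theorems 1(III) and 3.

For (II), a path in the graph yields a finite chain of interior points of its bands, with steps strictly below $w$. For small $\epsilon$ and large $n$, this chain satisfies Definition 1, and Theorem 1(I) applies.

For (III), let $[a,b]$ be the closed convex hull of the component. Any other band in the graph that lay inside $[a,b]$ would lie between two adjacent members, and so would belong to the component. Thus all exponents in $[a,b]$ are below $2$. The remaining bands of the graph are at distance more than $w$ from $[a,b]$, and hence more than $(1+\epsilon)w$ for small $\epsilon$. Bands with exponent at most $1$ have $\delta=o(\delta_{\rm stat})$. So $[a,b]$ is enclosed for large $n$, and Theorem 2 applies. ∎

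### A.2 Preliminary Lemmas

Lemma 1 is a variant of known bounds for averaged periodograms (Sun et al., 2018). Lemmas 3 and 4 adapt arguments of Yuan and Zhang (2013), Wang et al. (2014) and Vu et al. (2013).

**Lemma 1.** *Under Assumption 1, with probability at least $1-1/n$, every cell $J$ of length $h$ satisfies*
$$\|\hat f_J-\bar f_J\|_{op,k}\le C\left\{\sqrt{\frac{kL}{nh}}+\frac{kL}{nh}\right\},\qquad k\in\{2,3\hat s\}.$$

*Proof.* For a unit vector $v\in\mathbb C^p$, put $y=(v^\dagger X(t))_{t\le n}$. Then $v^\dagger\hat f_Jv=y^\dagger Sy/(nh)$, where $S$ is Toeplitz with symbol $\mathbb 1_J$. By Fact 1, $\|S\|\le1$ and $\|S\|_F^2\le nh$. Also, $y$ is the image of the innovations under a map of squared norm $\|\operatorname{Cov}y\|\le\Lambda$.

By Fact 3, the deviation of $v^\dagger\hat f_Jv$ from its mean is at most $C\{\sqrt{x/(nh)}+x/(nh)\}$, except with probability $2e^{-x}$. Take $x=CkL$. A union bound over at most $n$ cells, $p^k$ supports, and a $1/4$-net of size $9^{2k}$ on each support gives the stated bound for $\hat f_J-\mathbb E\hat f_J$.

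For the bias, let $\mathcal F_n(x)\le\min\{n,1/(4nx^2)\}$ be the Fejér kernel on $[-1/2,1/2]$. Then
$$\|\mathbb E\hat f_J-\bar f_J\|\le\frac\Lambda h\|\mathbb 1_J*\mathcal F_n-\mathbb 1_J\|_{L^1}\le\frac{2\Lambda}h\int\mathcal F_n(x)\min(|x|,h)\,dx\le\frac C{\sqrt{nh}},$$
where the last step uses $\min(|x|,h)\le\sqrt{|x|h}$. ∎

**Lemma 2.** *Let $J$ be a cell of length $h$ on which $\delta>0$, and let $\omega\in J$. Let $2g$ be the average of $\lambda_d-\lambda_{d+1}$ over $J$. Suppose that $\theta=\frac\pi2(h/w)^\alpha$ satisfies $4\kappa\theta^2\le1$. Then*
$$\bar f_J=\sigma I+A_0+E_0,$$
*where $\sigma\in[0,\Lambda]$, $A_0$ separates $\Pi(\omega)$ by $g$, $\|A_0\|\le2\kappa g$ and $\|E_0\|\le4\kappa\theta g$.*

*Proof.* Write $\Pi=\Pi(\omega)$ and $\Pi^\perp=I-\Pi$. At $\omega'\in J$, put $B=f-\lambda_pI$ and $\Delta=\lambda_d-\lambda_{d+1}$. Then $0\preceq B\preceq\kappa\Delta I$, and $B$ commutes with $\Pi(\omega')$, which is within $\theta$ of $\Pi$ in operator norm. Hence
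$$\|\Pi^\perp B\Pi\|\le\|B\Pi-\Pi B\|\le2\kappa\Delta\theta.$$
On unit vectors in the range of $\Pi$, the quadratic form of $B$ is at least $\lambda_d-\lambda_p-\kappa\Delta\theta^2$. On unit vectors in the complement, it is at most $\lambda_{d+1}-\lambda_p+\kappa\Delta\theta^2$. These bounds differ by at least $\Delta/2$. Take $\sigma$ and $A_0$ to be the averages over $J$ of $\lambda_p$ and $\Pi B\Pi+\Pi^\perp B\Pi^\perp$. ∎

In the next two lemmas, $\Pi$ has at most $s$ nonzero rows, $A$ separates $\Pi$ by $g$, and $E$ is Hermitian with $\|E\|_{op,3\hat s}\le\eta g$. The matrices $U$ and $U'$ are orthonormal with at most $\hat s$ nonzero rows. The quantities $\gamma,\tau_0,\hat s$ are those of Section A.1.1.

**Lemma 3.** *Suppose that $\eta\le\gamma/(24\tau_0)$ and $\tau=\tan\angle(U,\Pi)\le\tau_0$. Then $Y=\operatorname{Trunc}\{(A+E)U\}$ has rank $d$, and*
$$\tan\angle\{\operatorname{Orth}(Y),\Pi\}\le(1-\gamma/2)\tau+6\tau_0\eta\le\tau_0.\tag{11}$$

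*Proof.* Let $\theta=\angle(U,\Pi)$, and let $S$ be the support of $\Pi$. Let $P$ be the coordinate projection onto the union of $S$ and the retained rows. Then $P\Pi=\Pi P=\Pi$, and
$$Y=A\Pi U+PA\Pi^\perp U+PEU-D,$$
where $D$ consists of the discarded rows in $S$.

If any row is discarded, then $D$ has at most $s$ rows, and each is no longer than any of the at least $\hat s-s$ retained rows outside $S$. Those retained rows receive nothing from $A\Pi U$. They therefore form a matrix of norm at most $\lambda\sin\theta+\eta g$. Thus
$$\|D\|\le\zeta(\lambda\sin\theta+\eta g),\qquad\zeta=\sqrt{sd/(\hat s-s)}\le\gamma/(6\tau_0).$$

Since $g\le\lambda\le g/\gamma$, we have $\|PEU-D\|\le\lambda(\zeta\sin\theta+2\eta)$ and $\lambda-g\le(1-\gamma)\lambda$. Using $1/\cos\theta\le2\tau_0$, we obtain
$$\frac{\|\Pi^\perp Y\|}{\sigma_{\min}(\Pi Y)}\le\frac{(1-\gamma+\zeta)\sin\theta+2\eta}{\cos\theta-\zeta\sin\theta-2\eta}\le\frac{(1-5\gamma/6)\tau+4\tau_0\eta}{1-\gamma/3}.$$
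The left side bounds the tangent in (11), and the right side is at most $(1-\gamma/2)\tau+6\tau_0\eta$. Finally, $6\tau_0\eta\le\gamma/4\le\gamma\tau_0/2$. ∎

**Lemma 4.** *If $\operatorname{tr}\{U^\dagger(A+E)U\}\ge\operatorname{tr}\{U'^\dagger(A+E)U'\}$, then $\angle(U,\Pi)\le C\{\angle(U',\Pi)+\eta\}$.*

*Proof.* Let $0\preceq H\preceq I$ have trace $d$, and put $t=\operatorname{tr}\{\Pi(I-H)\}=\operatorname{tr}(\Pi^\perp H)$. Splitting $A$ into its two blocks gives
$$gt\le\langle A,\Pi-H\rangle\le\|A\|t,\qquad\|H-\Pi\|_F^2\le2t.\tag{12}$$
The last inequality is an equality when $H$ is a projection.

Let $x=\|UU^\dagger-\Pi\|_F$ and $x'=\|U'U'^\dagger-\Pi\|_F$. Each of these differences has rank at most $2d$ and at most $2\hat s$ nonzero rows. The hypothesis and (12) therefore give
$$x^2/2\le3\kappa x'^2/2+\sqrt{2d}\,\eta(x+x').$$
Hence $x\le C(x'+\eta)$. To conclude, use $\sqrt2\sin\angle(U,\Pi)\le x$ and $x'\le\sqrt{2d}\sin\angle(U',\Pi)$. ∎

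### A.3 Background Results

**Fact 1.** A Toeplitz matrix $S$ with $n\times n$ blocks and symbol $F$ on $[-1/2,1/2]$ satisfies $\|S\|\le\sup\|F\|$ and $\|S\|_F^2\le n\int\|F\|_F^2$. Both bounds follow from Parseval's identity.

**Fact 2.** The total variation distance between $\mathrm N(x,I)$ and $\mathrm N(y,I)$ is at most $\|x-y\|/2$. If $\Sigma,\Sigma'\succeq I$, the Kullback–Leibler divergence between $\mathrm N(0,\Sigma)$ and $\mathrm N(0,\Sigma')$ is at most $\|\Sigma-\Sigma'\|_F^2/2$.

**Fact 3** (Hanson–Wright inequality; Rudelson and Vershynin, 2013). Let $\varepsilon$ have independent centered coordinates with sub-Gaussian norms at most $\Lambda$. For a matrix $B$ and $x>0$,
$$|\varepsilon^\dagger B\varepsilon-\mathbb E\,\varepsilon^\dagger B\varepsilon|\le C\Lambda^2(\|B\|_F\sqrt x+\|B\|x)$$
with probability at least $1-2e^{-x}$. For $B$ of finite rank, the bound extends to infinite sequences by truncation.
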